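\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}

\title{Tight Limits on Length Generalization via Spectral Filtering:\\ Context Length versus Autoregressive Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short the context can be in the length generalization guarantees of Marsden et al.\ (2024). On noiseless linear dynamical systems with a positive semidefinite transition matrix, predictors that read $L$ past inputs and $m$ past outputs have minimax Asymmetric-Regret $T/\big(m\binom{2L-2}{m-1}^2\big)$, up to absolute constant factors and an additive polylogarithmic term. The lower bound covers nonlinear predictors that know the system and are occasionally retrained. Regret $\sqrt T$ therefore takes context of order $T^{1/4}$ with two autoregressive terms, $T^{1/(4m-4)}$ with $m$ terms, and $\frac18\log_2T$ with any number. We give nearly matching bounds for linear learners with arbitrary update rules. We also prove the conjecture that the eigenvalues excluded from the original guarantee prevent length generalization.
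\end{abstract}

\section{Introduction}

An online predictor often has to work from a recent window of its data, although the process it observes remembers much more. Marsden, Dogariu, Agarwal, Chen, Suo and Hazan \cite{source} measure the resulting cost by the \emph{Asymmetric-Regret}, the excess loss over $T$ rounds of a short-context learner against a benchmark that reads the whole history.

They study this quantity for spectral filtering on linear dynamical systems. With the single autoregressive term $y_{t-1}$, they obtain regret $\tilde O(\sqrt T)$ provided that the spectrum avoids an interval near $1$. Their experiments lead them to conjecture that this interval is a real obstruction. Once $y_{t-2}$ is added, context $T^{1/3}$ suffices for every spectrum in $[0,1]$.

One extra output thus replaces almost the entire input history. This raises the question we study: what is each further autoregressive term worth, and how short can the context ultimately be? We answer it for every context length and every number of terms.

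\subsection{Our Contributions}

Consider a predictor that reads the last $L$ inputs and $m$ of the last $L$ outputs, at lags fixed in advance. Its performance is governed by
\begin{equation}\label{eq:eps}
\eps(m,L)=\frac{1}{\sqrt m\,\binom{2L-2}{m-1}}.
\end{equation}
Our main result follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
Fix the input dimension, let $T$ be large, and let $1\le m\le L\le T/\log^4T$. Consider arbitrary predictors of the above kind that are retrained at most $T/(100L)$ times. Over normalized noiseless systems with $0\preceq A\preceq I$, their minimax Asymmetric-Regret is
\[
\Theta\big(T\eps(m,L)^2\big)\pm O(\log^4T),
\]
with absolute constants in $\Theta$. For learners that update their input weights in every round, as spectral filtering does, the same formula holds up to a factor $m$.
\end{theorem}

The factor $m$ is $O(\log T)$ whenever $T\eps(m,L)^2\ge1$. If the autoregressive weights may also change in every round, the rate is $T\eps(m,L)^2/L$ up to logarithms. The table gives the least context that achieves regret $\sqrt T$.

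\begin{center}
\begin{tabular}{l|c|c}
autoregressive terms & occasional retraining & all weights updated every round\\ \hline
$m=1$ & linear regret for all $L\le T/100$ & $\tilde\Theta(T^{1/2})$\\
$m=2$ & $\Theta(T^{1/4})$ & $\tilde\Theta(T^{1/6})$\\
fixed $m\ge2$ & $\Theta(T^{1/(4m-4)})$ & $\tilde\Theta(T^{1/(4m-2)})$\\
$m=L$ & $\frac18\log_2T\pm O(1)$ & $\frac18\log_2T\pm O(\log\log T)$
\end{tabular}
\end{center}

For fixed $m$, the middle column also applies to spectral filtering. The eigenvalue condition for two terms in \cite{source} is already vacuous at context $T^{1/4}\log T$. No choice of filters, tensorization or update rule can lower this exponent.

We also settle the conjecture about eigenvalues. The next result follows from Theorem~\ref{thm:bad}.

\begin{theorem}\label{thm:badintro}
Let $L=\lceil T^q\rceil$ with $0<q<1$. Fix $a<5/4$ and $b<1/4$, and suppose $T^{-a}\le1-\alpha\le b\log T/L$. On the scalar system with eigenvalue $\alpha$, spectral filtering with one autoregressive term has worst-case Asymmetric-Regret $T^{1/2+\Omega(1)}$, for any filters and any step sizes.
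\end{theorem}

Section~\ref{sec:spectrum} shows that $5/4$ and $1/4$ are the exact thresholds. It also treats negative eigenvalues, for which outputs at odd lags turn out to be useless in the worst case.

\subsection{Related Work}

Spectral filtering is due to Hazan, Singh and Zhang \cite{hsz}. After \cite{source}, Marsden and Hazan \cite{usp} showed that Chebyshev autoregressive coefficients make logarithmic context sufficient. They later used a second-order learner to obtain polylogarithmic loss for bounded outputs, including for complex spectra that we do not treat \cite{second}. Their regression results concern $m=L$. For real spectra, the bound in \cite{second} uses context about $3\log_2T$. Our upper bound starts from their polynomial identity, but needs a polynomial that depends on both $m$ and $L$.

The lower bounds we know of have other sources of hardness. The cyclic shift example discussed in \cite{second} has eigenvalues all around the unit circle. Ran-Milo, Assos and Hazan \cite{unified} combine autoregression with full-context spectral filters, and bound the number of filters from below by a count of unstable or otherwise hard modes. Context bounds for stochastic processes appear in \cite{ziemann,song}. None of these gives the trade-off for noiseless symmetric systems.

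Our tools come from the theory of incomplete polynomials begun by Lorentz \cite{lorentz}. Saff and Varga \cite{sv} give asymptotics and inequalities for the approximation of $x^N$ by $m$ lower monomials. That the nearest exponents are best is due to Borosh, Chui and Smith \cite{bcs}; see also \cite{smith}. We prove the estimates we need, uniformly in $m$, by classical methods, including Sonine's argument \cite{szego}. We also use the duality of optimal recovery \cite{mr}, Le Cam's two-point method, and rarely switching ridge regression \cite{aps}.

\section{Background and Setting}

In round $t=1,\dots,T$ the learner has received inputs $u_0,\dots,u_{t-1}\in\mathbb R^d$ and outputs $y_1,\dots,y_{t-1}$. It predicts $\hat y_t$ and then observes $y_t$. As in the appendices of \cite{source},
\begin{equation}\label{eq:lds}
y_t=\sum_{i=1}^tCA^{i-1}Bu_{t-i}.
\end{equation}
We set $u_t=0$ for $t<0$ and $y_t=0$ for $t\le0$. Inputs satisfy $\|u_t\|\le1$. A system is \emph{admissible} if $0\preceq A\preceq I$ and $\|B\|,\|C\|\le1$ in operator norm. Its hidden and output dimensions are arbitrary. We write $\Loss=\sum_{t=1}^T\|y_t-\hat y_t\|^2$. Logarithms are natural unless a base is shown.

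\subsection{Learners with Limited Context}

Fix a lag set $S\subseteq\{1,\dots,L\}$ of size $m$. Let $U_t=(u_{t-1},\dots,u_{t-L})$ and $Y_t=(y_{t-\tau})_{\tau\in S}$, each stacked into a vector. An online learner can store history in its weights, so a lower bound must say how the weights may change.

\begin{definition}\label{def:types}
We consider three types of learner, all possibly randomized.
\begin{enumerate}
\item[(a)] The learner predicts $f(t,U_t,Y_t)$, where $f$ is any measurable function. At the start of a round it may replace $f$, using the whole history to decide when and how. It does so at most $T/(100L)$ times.
\item[(b)] The learner predicts $f_t(Y_t)+M_tU_t$. The functions $f_t$ are fixed in advance, and the matrix $M_t$ is any function of the whole history.
\item[(c)] The learner predicts $K_tY_t+M_tU_t$, and both matrices are any functions of the whole history.
\end{enumerate}
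\end{definition}

Type (a) includes any trained network with this view. Algorithms 1, 2 and 3 of \cite{source} are of type (b), with $S=\{1\}$ or $S=\{1,2\}$. Type (c) includes regression on inputs and outputs, as in \cite{second}.

\subsection{Spectral Filtering}

Let $\mu_\alpha=(1-\alpha)(1,\alpha,\dots,\alpha^{T-1})$. Let $\phi_1,\dots,\phi_T$ be orthonormal eigenvectors of $\int_0^1\mu_\alpha\mu_\alpha^\top d\alpha$, with decreasing eigenvalues $\sigma_i$ and with entries indexed from $0$. Put $\gamma_i(\alpha)=\phi_i^\top\mu_\alpha$, so that $|\gamma_i|\le1$ on $[0,1]$. Appendix E of \cite{hsz} proves, with absolute constants, that
\[
\max_{\alpha\in[0,1]}|\gamma_i(\alpha)|=O(\sigma_i^{1/4}),\qquad \sigma_i=O\big(e^{-\Omega(i/\log T)}\big).
\]
We may therefore fix $k=O(\log^2T)$ such that $|\gamma_i|\le T^{-2}$ on $[0,1]$ for all $i>k$.

The benchmark is the full-context class, in the form used in Appendix B of \cite{source}:
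\[
\hat y_t=y_{t-1}+M_0u_{t-1}+\sum_{i=1}^k\sigma_i^{1/4}M_i\sum_{j=0}^{T-1}\phi_i(j)u_{t-2-j}.
\]
Here each $\|M_i\|$ is at most a sufficiently large absolute constant. The Asymmetric-Regret is $\Loss$ minus the least loss in this class. Lemma~\ref{lem:decomp} with $m=1$ and $L=T$ shows that this least loss is at most $1$. Hence
\[
\Loss-1\le\text{Asymmetric-Regret}\le\Loss,
\]
and we state our results in terms of $\Loss$.

\section{The Cost of a Short Context---Matching Bounds for Linear Dynamical Systems}

In the theorems below, $1\le m\le L\le T/100$ and $\eps=\eps(m,L)$. All implied constants are absolute.

\begin{theorem}\label{thm:lower}
For every lag set of size $m$ and each type of learner, there is an admissible system of hidden dimension $m+1$ with scalar output and the following property. Every learner of that type, even one that knows the system, has on some input sequence
\[
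\mathbb E\,\Loss=\Omega(T\eps^2)\ \text{ for (a)},\qquad
\Omega(T\eps^2/m)\ \text{ for (b)},\qquad
\Omega(T\eps^2/L)\ \text{ for (c)}.
\]
The input dimension is one for (a) and (b), and two for (c).
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hidden dimension is the smallest possible, since by Cayley--Hamilton the last $m$ inputs and outputs predict a known system of dimension $m$ exactly. The retraining budget in (a) is also optimal up to a constant. A learner that knows the system and writes the state into $f$ every $L$ rounds has zero loss.

For the upper bound we take $S=\{1,\dots,m\}$. The autoregressive coefficients are those of a monic polynomial
\[
p(x)=(x-1)\nu(x)=\sum_{j=0}^mc_jx^{m-j}.
\]
For $m=1,2$ let $\nu(x)=(x-1)^{m-1}$, which recovers the choices of \cite{source}. For $m\ge3$ define $\nu$ through a Jacobi polynomial:
\begin{equation}\label{eq:nu}
x^{L-m}\nu(x)=\frac{x(x-1)R'(x)}{(L-2)\binom{2L-4}{m-2}},\qquad
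R(x)=x^{L-m}P_{m-2}^{(0,\,2L-2m)}(2x-1).
\end{equation}
Algorithm~\ref{alg} regresses the target $z_t=\sum_{j=0}^mc_jy_{t-j}$ on the features
\[
\psi_t=(u_{t-1},\dots,u_{t-m},\psi_{t,1},\dots,\psi_{t,k}),\qquad
\psi_{t,i}=\sum_{j=0}^{L-m-1}\phi_i(j)u_{t-m-1-j}.
\]
These are linear in $U_t$ and have dimension $D=d(m+k)$. The ridge objective is
\[
J_t(M)=T^{-2}\|M\|_F^2+\sum_{s=1}^t\|z_s-M\psi_s\|^2.
\]

\begin{algorithm}[ht]
\caption{Spectral Filtering with $m$ Jacobi Autoregressive Terms}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $T$, $L$ and $m\le\lceil\log_2T\rceil$. Set $M=0$ and $\bar\Sigma=\Sigma_0=T^{-2}I$.
\FOR{$t=1,\dots,T$}
\STATE Set $\Sigma_t=\Sigma_{t-1}+\psi_t\psi_t^\top$.
\IF{$\Sigma_t\preceq2\bar\Sigma$}
\STATE (Regular round.) Predict $\hat y_t=-\sum_{j=1}^mc_jy_{t-j}+M\psi_t$.
\ELSE
\STATE (Refit round.) Predict $\hat y_t=y_{t-1}$. After seeing $y_t$, set $M=\arg\min J_t$ and $\bar\Sigma=\Sigma_t$.
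\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $g(\alpha)=\alpha^{L-m}|\nu(\alpha)|(1-\alpha^T)$. The following bounds hold for every unknown admissible system and every input sequence.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} satisfies
\[
\Loss\le4T\max_{\alpha\in\mathrm{spec}(A)}g(\alpha)^2+O(d\log^4T)\le196\,T\eps^2+O(d\log^4T).
\]
For $m>\lceil\log_2T\rceil$, the last bound holds when the algorithm is run with $\lceil\log_2T\rceil$ terms. The algorithm is of type (b). It changes its predictor $O(d\log^3T)$ times, so it is also of type (a) whenever $T/(100L)$ exceeds this number.
\item[(ii)] There is a learner of type (c) with $\Loss=O\big(T\eps^2L^{-1}\log^3T+d\log^4T\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Unlike the guarantees of \cite{source}, it needs no conditioning assumption on the inputs. The learner in (ii) deliberately stores history in its weights. It shows that the loss of a factor $L$ in Theorem~\ref{thm:lower} is unavoidable for type (c).

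The table in the introduction follows, for any fixed $d\ge2$. Indeed, $\eps^2=\Theta(L^{-2(m-1)})$ for fixed $m$, and $\eps(L,L)^2=\Theta(16^{-L})$.

\subsection{High Level Overview of the Proofs}

The lower bound rests on a \emph{hidden pulse}. We choose $m+1$ eigenvalues and their weights so that a triangular input pulse, after leaving the window, contributes zero to all $m$ visible outputs and $\Omega(\eps)$ to the next one. The eigenvalues are the alternation points of a best polynomial approximation. The pulse has width about $L/m$, which amplifies its effect by that factor.

One pulse fools the learner once, which suffices for type (c). For the other types we must fool it in many consecutive rounds. We use a slowly varying random input whose law barely changes when a small pulse is added at any position. A two-point argument then applies to each round separately.

For the upper bound, the factor $x-1$ in $p$ makes the influence of old inputs summable. The inputs outside the window are further damped by $A^{L-m}\nu(A)$, and \eqref{eq:nu} makes this matrix $O(\eps)$. Spectral filters represent the inputs inside the window.

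\section{The Role of the Spectrum}\label{sec:spectrum}

For the autoregressive rules of \cite{source}, the function $g$ nearly determines the cost of each eigenvalue.

\begin{theorem}\label{thm:bad}
Let $m\in\{1,2\}$, $\alpha\in[1/2,1)$, $A=\alpha$ and $B=C=1$. There is a $\{0,1\}$-valued input with $u_0=1$ on which every learner of the form $y_{t-1}+M_tU_t$ (for $m=1$) or $2y_{t-1}-y_{t-2}+M_tU_t$ (for $m=2$) has
\[
\Loss=\Omega\left(\frac{Tg(\alpha)^2}{1+L(1-\alpha)}\right).
\]
\end{theorem}

Take $m=1$ and $L=\lceil T^q\rceil$ with $0<q<1$. For $1-\alpha=O(\log T/L)$ we have
\[
g(\alpha)=\Theta\big(e^{-L(1-\alpha)}\min\{1,T(1-\alpha)\}\big),
\]
which gives Theorem~\ref{thm:badintro}. By Theorems~\ref{thm:upper} and~\ref{thm:bad}, the best achievable loss is
\[
T^{3-2a+o(1)}\ \text{ at }\ \alpha=1-T^{-a}\ \ (1\le a\le\tfrac32),\qquad
T^{1-2b+o(1)}\ \text{ at }\ \alpha=1-\frac{b\log T}{L}\ \ (0<b\le\tfrac12).
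\]
The exponent $5/4$ of \cite{source} is thus sharp, and the sharp constant at the other endpoint is $b=1/4$. The November 2024 version of \cite{source} derives $b=1/2$ in its appendix but prints $b=1/8$ in Theorem 1. The printed constant must be raised. At $b=1/8$ our input meets that theorem's conditioning assumption and forces regret $T^{3/4-o(1)}$.

Positive semidefiniteness also matters once the lags are fixed.

\begin{theorem}\label{thm:neg}
Allow all symmetric $A$ with $\|A\|\le1$. Let $L$ and $T$ be even and let $m\le L/2$. If $S$ has at most $m$ even lags, and any number of odd lags, then the bounds of Theorem~\ref{thm:lower} hold with $\eps=\eps(m,L/2)$ and hidden dimension $2m+2$. The lags $2,4,\dots,2m$ attain the bounds of Theorem~\ref{thm:upper} in terms of this $\eps$, up to constant factors.
\end{theorem}

For types (a) and (b), the lags $\{1,2,3\}$ therefore give linear loss at every $L\le T/100$. The lags $\{2,4\}$ give loss $\sqrt T$ with context $O(T^{1/4})$. Both theorems are proved in Appendix~\ref{app:spec}.

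\section{Discussion}

The gain from a second autoregressive term found in \cite{source} is the first step of the trade-off \eqref{eq:eps}, and logarithmic-context preconditioning is its other end. For a fixed number of terms, each new one divides the regret by a factor of order $L^2$. Nonlinearity, knowledge of the system and other choices of lags improve only the constant.

A factor $m$ remains between our bounds for type (b), and a factor $\log^3T$ for type (c). We have not optimized the additive term. The lower bounds use worst-case inputs, and the upper bounds use the absence of noise, which large autoregressive coefficients would amplify.

\appendix

\section{The General Lower Bound}\label{app:lower}

Let $W=\lfloor L/m\rfloor$, so that $L/(2m)\le W\le L/m$. Define
\[
h(x)=\frac1W(1+x+\dots+x^{W-1})^2=\sum_{j=0}^{2W-2}h_jx^j.
\]
Then $0\le h_j\le1$ and $h_j=h_{2W-2-j}$. For $t\ge L+3W$, the \emph{pulse} $\pi^t$ is the scalar input that equals $h_j$ at time $t-L-W-1-j$ and is zero elsewhere. Its support is $I_t=[t-L-3W+1,\ t-L-W-1]$.

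The proof uses two lemmas, which we prove in the subsections below.

\begin{lemma}[Hidden pulse]\label{lem:pulse}
There are an admissible system $(A,B,C)$ of hidden dimension $m+1$, with scalar input and output, and a number $\Delta\ge\eps/6000$ with the following property. For every $t\ge L+3W$, the input $\pi^t$ gives $U_t=0$, $Y_t=0$ and $y_t=\Delta$.
\end{lemma}

We drive this system with a random input. Let $\xi_s$, for $-W<s<T$, be independent centered Gaussians of variance $1/(100W)$. Given a deterministic mask $\chi_s\in\{0,1\}$, put
\[
Z_s=\xi_s+\dots+\xi_{s-W+1},\qquad u_s=\chi_s\max\{-1,\min\{1,Z_s\}\}.
\]
Let $\mathcal G_t$ be the event $|y_t-\hat y_t|\ge\Delta/80$. For type (a), let $\mathcal R_t$ be the event that $f$ is replaced in some round of $(t-4L,t]$.

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Let $t\ge L+3W$ and suppose $\chi=1$ on $I_t$. For type (a), $\Pr(\mathcal G_t)\ge0.33-\Pr(\mathcal R_t)$. For type (b), if also $\chi=0$ on $[t-L,t-1]$, then $\Pr(\mathcal G_t)\ge0.33$.
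\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b) it suffices to bound the expected loss under the random input.

\emph{Type (a).} Take $\chi\equiv1$ and sum Lemma~\ref{lem:twopoint} over $4L\le t\le T$. There are at least $0.96T$ such rounds. Each replacement causes at most $4L$ of the events $\mathcal R_t$, so $\sum_t\Pr(\mathcal R_t)\le0.04T$. Hence $\sum_t\Pr(\mathcal G_t)\ge T/4$, and $\mathbb E\,\Loss\ge(T/4)(\Delta/80)^2$.

\emph{Type (b).} Let $Q=L+4W\le5L$, and let $\chi_s=1$ exactly when $s\bmod Q<3W$. Lemma~\ref{lem:twopoint} applies whenever $t\bmod Q\ge L+3W$. There are at least $W\lfloor T/Q\rfloor\ge T/(20m)$ such rounds, and each has expected loss at least $0.33(\Delta/80)^2$.

\emph{Type (c).} Replace $B$ by the two-column matrix $2^{-1/2}[B,\,-A^QB]$, which has norm at most $1$. For each $t\in\{Q,3Q,5Q,\dots\}$, feed $\pi^t$ to the first channel and $\pi^{t+Q}$ to the second. Since $I_t\subset(t-Q,t-L)$, the supports are disjoint and the input has norm at most $1$.

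The two pulses of a pair cancel in every output from time $t+Q$ on. Lemma~\ref{lem:pulse} therefore gives $U_t=0$, $Y_t=0$ and $y_t=\Delta/\sqrt2$ at each of these $t$. The learner predicts $0$ there, whatever its weights. There are at least $T/(20L)$ such rounds.
\end{proof}

\subsection{Constructing the Hidden Pulse}

\begin{lemma}\label{lem:nodes}
For every integer $N>L$ there are $\alpha_0,\dots,\alpha_m\in(0,1]$ and reals $\lambda_i$ with $\sum_i|\lambda_i|=1$ such that
\[
\sum_i\lambda_i\alpha_i^{N-\tau}=0\quad(\tau\in S),\qquad
\sum_i\lambda_i\alpha_i^N\ge\frac1{\sqrt{8m}\binom{2N}m}.
\]
\end{lemma}

\begin{proof}
Let $\rho=m/(2N)<1/2$ and $\mathcal J=[(1-2\rho)^2,1]$. Choose $P(x)=x^N-\sum_{\tau\in S}a_\tau x^{N-\tau}$ to minimize $\delta=\max_{\mathcal J}|P|$, which is positive. Distinct monomials form a Haar system on $\mathcal J\subset(0,\infty)$. By the alternation theorem, $P$ takes the values $\pm\delta$ alternately at some points $\alpha_0<\dots<\alpha_m$ of $\mathcal J$.

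The maximal minors of the $m\times(m+1)$ matrix $(\alpha_i^{N-\tau})$ are generalized Vandermonde determinants, so they are nonzero and have one sign. Its kernel is thus spanned by a vector $\lambda$ with alternating signs. Normalize it so that $\sum_i|\lambda_i|=1$ and $\lambda_iP(\alpha_i)>0$. Then $\sum_i\lambda_i\alpha_i^N=\sum_i\lambda_iP(\alpha_i)=\delta$. It remains to bound $\delta$.

Between the alternation points, $P$ has zeros $\beta_1,\dots,\beta_m>0$. Write $P(x)=\tilde P(x)\prod_j(x-\beta_j)$. As in the proof of Descartes' rule, multiplication by $x-\beta_j$ adds at least one sign change to the coefficient sequence. But $P$ has at most $m+1$ nonzero coefficients, and so at most $m$ sign changes. The monic polynomial $\tilde P$ therefore has nonnegative coefficients, and
\begin{equation}\label{eq:descartes}
x^{N-m}\prod_j|x-\beta_j|\le|P(x)|\le\delta\qquad(x\in\mathcal J).
\end{equation}

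Put $x(z)=(1-\rho+\rho z)(1-\rho+\rho/z)$, and consider the polynomial
\[
F(z)=(1-\rho+\rho z)^{2(N-m)}\prod_{j=1}^mz\,(x(z)-\beta_j).
\]
On $|z|=1$ we have $x(z)=|1-\rho+\rho z|^2\in\mathcal J$, so $|F(z)|\le\delta$ by \eqref{eq:descartes}. The maximum principle gives
\[
\delta\ge|F(0)|=\rho^m(1-\rho)^{2N-m}.
\]
We finish with the standard estimate $\binom{2N}m\rho^m(1-\rho)^{2N-m}\ge(8m(1-\rho))^{-1/2}$ \cite[Lemma 17.5.1]{ct}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pulse}]
Apply Lemma~\ref{lem:nodes} with $N=L+2W$, and put $w_i=\lambda_iW\alpha_i^W/h(\alpha_i)$. The AM--GM inequality gives $h(\alpha)\ge W\alpha^{W-1}$, so $\sum_i|w_i|\le1$. Hence
\[
A=\mathrm{diag}(\alpha_i),\qquad B_i=\sqrt{|w_i|},\qquad C_i=\mathrm{sign}(w_i)\sqrt{|w_i|}
\]
is admissible. Under the input $\pi^t$ we have $U_t=0$. For $0\le\tau\le L$, equation \eqref{eq:lds} gives
\[
y_{t-\tau}=\sum_iw_i\,h(\alpha_i)\,\alpha_i^{L+W-\tau}=W\sum_i\lambda_i\alpha_i^{N-\tau}.
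\]
Thus $Y_t=0$, and $y_t$ equals a number $\Delta\ge W/\big(\sqrt{8m}\binom{2N}m\big)$ that does not depend on $t$. Finally,
\[
\binom{2N}m=\frac{2N}m\binom{2L-2}{m-1}\prod_{j=0}^{m-2}\Big(1+\frac{4W+1}{2L-2-j}\Big)\le12We^5\binom{2L-2}{m-1}.
\]
Here we used $2N/m\le6L/m\le12W$, $2L-2-j\ge L$ and $m(4W+1)\le5L$. Since $12\sqrt8\,e^5<6000$, we get $\Delta\ge\eps/6000$.
\end{proof}

\subsection{Hiding the Pulse in a Random Input}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
Condition on the learner's random seed. Let $s_0=\min I_t$, and obtain $\xi'$ from $\xi$ by adding $1/(40W)$ to $\xi_{s_0},\dots,\xi_{s_0+W-1}$. This shift has length $1/4$ in units of the standard deviation. The laws of $\xi$ and $\xi'$ are therefore within total variation distance $1/(4\sqrt{2\pi})<0.1$. The corresponding moving sums satisfy $Z'=Z+\pi^t/40$.

Let $\mathcal O_t$ be the event that $|Z_s|>1$ for some $s\in I_t$. Each such $Z_s$ is a difference of two partial sums of the same $3W-2$ Gaussians. Kolmogorov's maximal inequality gives $\Pr(\mathcal O_t)\le4\cdot3W/(100W)=0.12$. For type (b), set $\mathcal R_t=\emptyset$.

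Suppose that neither $\xi$ nor $\xi'$ lies in $\mathcal O_t\cup\mathcal R_t$. Then the inputs satisfy $u'=u+\pi^t/40$. By linearity and Lemma~\ref{lem:pulse}, both runs have the same $(U_t,Y_t)$, while $y'_t-y_t=\Delta/40$.

The two predictions agree. For type (a), the runs have the same history through the start of round $s_0>t-4L$, and $f$ is not replaced between then and round $t$. For type (b), $U_t=0$ and the prediction is $f_t(Y_t)$. Hence one of $\xi,\xi'$ lies in $\mathcal G_t$.

In every case, then, one of $\xi,\xi'$ lies in $\mathcal F=\mathcal G_t\cup\mathcal O_t\cup\mathcal R_t$. This gives
\[
1\le\Pr(\xi\in\mathcal F)+\Pr(\xi'\in\mathcal F)\le2\Pr(\mathcal F)+0.1.
\]
So $\Pr(\mathcal F)\ge0.45$, and a union bound completes the proof.
\end{proof}

\section{The Matching Upper Bounds}\label{app:upper}

Let $v_t=\sum_{j\ge0}(I-A)A^jBu_{t-j}$ for $t<T$. We use three lemmas, proved below.

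\begin{lemma}\label{lem:poly}
The polynomial $\nu$ is monic of degree $m-1$, has all its roots in $[0,1]$, and satisfies $x^{L-m}|\nu(x)|\le7\eps$ on $[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:decomp}
For $1\le m\le L\le T$ we have $z_t=M^*\psi_t+\eta_t+e_t$, where
\[
\|M^*\|_F^2\le4^mD,\qquad\|\eta_t\|^2\le1/T,\qquad e_t=-C\nu(A)A^{L-m}v_{t-L-1}.
\]
The block of $M^*$ acting on $\psi_{t,i}$ is $-C\nu(A)\gamma_i(A)B$, and the other blocks have norm at most $2^m$. Moreover,
\[
\|v_t\|^2\le1+\log T,\qquad\sum_{t=1}^T\|e_t\|^2\le T\max_{\alpha\in\mathrm{spec}(A)}g(\alpha)^2.
\]
\end{lemma}

\begin{lemma}\label{lem:ridge}
Algorithm~\ref{alg} has at most $D\log_2(1+T^4)$ refit rounds. Its total loss on regular rounds is at most $2\min_MJ_T(M)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
We have $4^m\le4T^2$ and $D=O(d\log^2T)$. By Lemmas~\ref{lem:decomp} and~\ref{lem:ridge}, the regular rounds cost at most
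\[
2J_T(M^*)\le8D+4+4T\max_{\alpha\in\mathrm{spec}(A)}g(\alpha)^2.
\]
There are $O(d\log^3T)$ refit rounds. Each costs $O(\log T)$, because $y_t-y_{t-1}=CBu_{t-1}-Cv_{t-2}$. This proves the first bound, and Lemma~\ref{lem:poly} gives the second.

If $m>m'=\lceil\log_2T\rceil$, we run the algorithm with $m'$ terms. Since $\binom{2L-2}{m'-1}\ge2^{m'-1}$, we have $T\eps(m',L)^2\le4/T$, and the loss is $O(d\log^4T)$.

Each refit round changes the predictor at most twice. In a refit round $\psi_t\ne0$, since $\Sigma_{t-1}\preceq2\bar\Sigma$. Hence $U_t\ne0$, and the prediction can be written as $-\sum_{j\ge1}c_jy_{t-j}+M_tU_t$ for some $M_t$. The algorithm is thus of type (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Call a round \emph{blind} if $(U_t,Y_t)=0$. The learner simulates Algorithm~\ref{alg} with both context and order equal to $\lceil\log_2T\rceil$. In rounds that are not blind, it chooses $K_t$ and $M_t$ to reproduce the simulated prediction. By part (i), these rounds cost $O(d\log^4T)$.

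In a blind round the prediction is $0$, and $y_t=z_t=e_t$ because $\psi_t$ and $\eta_t$ are linear in $U_t$. The loss is then at most $49\eps^2(1+\log T)$. It suffices to show that $O(TL^{-1}\log^2T)$ blind rounds have $\|y_t\|>1/T$.

The input window of such a round lies in a maximal run of at least $L$ zero inputs, starting at some $t_0\ge1$. There are at most $T/L$ such runs. Along one of them, $y_{t_0+j}=F(j)$ for $j\ge1$, where $F(\zeta)=CA^\zeta x$ for a state $x$ with $\|x\|\le T$. With the convention $0^\zeta=0$, the function $F$ is analytic and bounded by $T$ on $\mathrm{Re}\,\zeta>0$.

Fix a power of two $J\ge1$, and suppose that $n$ blind rounds of the run have $j\in(J,2J]$. Each has $y_{t-1}=0$, so $F$ has $n$ distinct zeros $\zeta_i\in[J,2J]$. Dividing out the Blaschke factors of the half-plane gives
\[
\|F(\zeta)\|\le T\prod_{i=1}^n\left|\frac{\zeta-\zeta_i}{\zeta+\zeta_i}\right|\le T3^{-n}\qquad(\zeta\in[J,2J]).
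\]
So either $n\le2\log_3T$, or all these rounds have $\|y_t\|\le1/T$. Summing over $J$ and adding the round $j=1$ gives $O(\log^2T)$ rounds per run.
\end{proof}

\subsection{Properties of the Autoregressive Polynomial}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The case $m=1$ is immediate. For $m=2$ we have $x^{L-2}(1-x)\le1/(L-1)=2\sqrt2\,\eps$.

For $m\ge3$, put $s=L-m$, $n=m-2$, $N=s+n=L-2$ and $\Lambda=N(N+1)$. The standard formulas for Jacobi polynomials \cite[Chapter IV]{szego} show that $R$ has degree $N$, leading coefficient $\binom{2N}n$ and all its roots in $[0,1]$. They also give
\[
\int_0^1R^2=\frac1{2N+1},\qquad\big(x(1-x)R'\big)'=-\Big(\Lambda-\frac{s^2}x\Big)R.
\]
Let $V=x(1-x)R'$. It is divisible by $x^s$, and by Rolle's theorem its roots lie in $[0,1]$. With \eqref{eq:nu}, this proves the claims about the degree, leading coefficient and roots of $\nu$.

Define $G=V^2+(\Lambda x-s^2)(1-x)R^2$. The differential equation gives
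\[
G'=(\Lambda+s^2-2\Lambda x)R^2\ge-(\Lambda-s^2)R^2\qquad\text{on }[0,1].
\]
Since $G(1)=0$ and $\Lambda-s^2=N+n(N+s)\le N(2n+1)$, it follows that
\[
G\le\frac{\Lambda-s^2}{2N+1}\le n+\frac12\qquad\text{on }[0,1].
\]
As $V(0)=V(1)=0$, the maximum of $|V|$ is attained at an interior zero of $V'$. There $(\Lambda x-s^2)R=0$, so $V^2=G$. Hence $\max_{[0,1]}|V|\le\sqrt{m-3/2}$.

Finally, $L\ge m\ge3$ implies
\[
\binom{2L-2}{m-1}\Big/\binom{2L-4}{m-2}=\frac{(2L-2)(2L-3)}{(m-1)(2L-m-1)}\le\frac{6(L-2)}{m-1}.
\]
By \eqref{eq:nu}, $x^s|\nu(x)|\le6\eps\sqrt{m(m-3/2)}/(m-1)\le6\eps\sqrt{9/8}\le7\eps$.
\end{proof}

\subsection{Representation and Learning}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Substituting \eqref{eq:lds} into $z_t$ gives the identity of \cite{usp}:
\[
z_t=\sum_{i=1}^m\Big(\sum_{j=0}^{i-1}c_jCA^{i-1-j}B\Big)u_{t-i}-\sum_{j\ge0}C\nu(A)(I-A)A^jBu_{t-m-1-j}.
\]
The roots of $p$ lie in $[0,1]$, so $\sum_j|c_j|\le2^m$ and $\|\nu(A)\|\le1$.

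In the last sum, the terms with $j\ge L-m$ form $e_t$. In the other terms we expand $(I-A)A^j=\sum_{i=1}^T\phi_i(j)\gamma_i(A)$, and obtain $-\sum_{i=1}^TC\nu(A)\gamma_i(A)B\psi_{t,i}$. The terms with $i>k$ form $\eta_t$, whose norm is at most $T\cdot T^{-2}\cdot\sqrt T$. Everything else forms $M^*\psi_t$, and each of the $D$ columns of $M^*$ has norm at most $2^m$.

Now work in an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_n$, and put $b_t=Bu_t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
v_{t,n}^2\le(1-\alpha_n^T)\sum_{j=0}^{T-1}(1-\alpha_n)\alpha_n^j\,b_{t-j,n}^2.
\end{equation}
Summing over $n$ and using $(1-\alpha)\alpha^j\le1/(j+1)$ gives $\|v_t\|^2\le1+\log T$. Summing \eqref{eq:cs} over $t$ instead gives $\sum_tv_{t,n}^2\le(1-\alpha_n^T)^2\sum_tb_{t,n}^2$. Hence
\[
\sum_t\|e_t\|^2\le\sum_ng(\alpha_n)^2\sum_tb_{t,n}^2\le T\max_ng(\alpha_n)^2.\qedhere
\]
\end{proof}

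\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
In a refit round $\Sigma_t\succeq\bar\Sigma$ and $\Sigma_t\not\preceq2\bar\Sigma$, so $\det\bar\Sigma$ at least doubles. Bessel's inequality gives $\|\psi_t\|^2\le L\le T$, so $\Sigma_T\preceq(1+T^4)\Sigma_0$. This bounds the number of refits.

Let $J_t^*=\min J_t$, which is nondecreasing and has $J_0^*=0$. Consider a maximal interval $(t_0,t_1]$ of regular rounds, and let $M^0$ and $M^1$ minimize $J_{t_0}$ and $J_{t_1}$. The algorithm uses $M^0$ throughout the interval, and $\sum_{t_0<t\le t_1}\psi_t\psi_t^\top\preceq\Sigma_{t_0}$. With $E=M^1-M^0$,
\begin{align*}
J_{t_1}^*-J_{t_0}^*&=\mathrm{tr}(E\Sigma_{t_0}E^\top)+\sum_{t_0<t\le t_1}\|z_t-M^1\psi_t\|^2\\
&\ge\sum_{t_0<t\le t_1}\big(\|E\psi_t\|^2+\|z_t-M^1\psi_t\|^2\big)\ge\frac12\sum_{t_0<t\le t_1}\|z_t-M^0\psi_t\|^2.
\end{align*}
The last sum is the algorithm's loss on the interval. Adding over the intervals proves the lemma.
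\end{proof}

\section{Proofs for Bad and Negative Eigenvalues}\label{app:spec}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Let $\delta=1-\alpha$ and $H=\min\{\lceil1/\delta\rceil,\lfloor T/4\rfloor\}$. Set $u_s=1$ if $s\bmod(2H+L)<H$, and $u_s=0$ otherwise.

Consider a round with $t\bmod(2H+L)=H+L+j$, where $0\le j<H$. Then $U_t=0$, so the prediction error is
\[
z_t=(\alpha-1)^m\sum_{i>L}\alpha^{i-1-m}u_{t-i}.
\]
All terms of the sum are nonnegative, and the latest block of ones has lags $L+j+1,\dots,L+j+H$. Therefore
\[
|z_t|\ge\delta^m\alpha^{L-m}H\alpha^{2H}\ge g(\alpha)/320.
\]
The last step uses $\alpha^H\ge(1-\delta)^{1+1/\delta}\ge1/8$ and $\delta H\ge\min\{1,\delta T/5\}\ge(1-\alpha^T)/5$. The number of such rounds is at least
\[
H\Big\lfloor\frac T{2H+L}\Big\rfloor\ge\frac T{4+2L/H}\ge\frac T{6(1+\delta L)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
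Enlarge $\{\tau/2:\tau\in S\text{ even}\}$ to a subset of $\{1,\dots,L/2\}$ of size $m$. Let $(A,B,C)$ be the system of Theorem~\ref{thm:lower} for this lag set, context $L/2$ and horizon $T/2$. Put
\[
A'=\begin{pmatrix}A^{1/2}&0\\0&-A^{1/2}\end{pmatrix},\qquad
B'=\frac1{\sqrt2}\begin{pmatrix}B\\B\end{pmatrix},\qquad
C'=\frac1{\sqrt2}\begin{pmatrix}C&C\end{pmatrix}.
\]
Then $C'(A')^iB'$ equals $CA^{i/2}B$ for even $i$ and vanishes for odd $i$. The input $u'_{2s+1}=u_s$, $u'_{2s}=0$ thus gives $y'_{2t}=y_t$ and $y'_{2t-1}=0$. Restricted to even rounds, a learner for the new system is a learner of the same type for $(A,B,C)$, with the same retraining budget. The lower bounds follow.

Conversely, let $A$ be symmetric with $\|A\|\le1$. For $\ell\in\{0,1\}$, pairing the terms of \eqref{eq:lds} gives
\[
\frac{y_{2t-\ell}}2=\sum_{i=1}^tC(A^2)^{i-1}\,\frac{[B,\ AB]}{\sqrt2}\cdot\frac1{\sqrt2}\begin{pmatrix}u_{2(t-i)+1-\ell}\\u_{2(t-i)-\ell}\end{pmatrix}.
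\]
Each parity class is therefore an admissible system with input dimension $2d$ and horizon $T/2$. Apply Theorem~\ref{thm:upper} to each, with context $L/2$. The resulting learner reads the last $L$ inputs and the outputs at lags $2,4,\dots,2m$.
\end{proof}

\end{document}
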